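# Memory thresholds for gradient methods with windowed Lipschitz estimates and no line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi and Wang start their nonmonotone Armijo search from the gradient step $1/L_k$, where $L_k$ is the largest of the last $M$ secant estimates of the Lipschitz constant of the gradient. We ask how large $M$ must be for this step to converge, with no line search, on every strongly convex function with Lipschitz gradient and condition number at most $\kappa$. Their three estimates give three different answers. As $\kappa\to\infty$, the threshold is $\frac\kappa2\log(\log\kappa/\log\log\kappa)+O(\kappa)$ for the short Barzilai–Borwein quotient, $\Theta(\kappa\log\kappa)$ for the geometric mean quotient, and $\Theta(\kappa^{3/2})$ for the long quotient. Above explicit bounds of these sizes, convergence is R-linear in every dimension. For every sufficiently large $M$ below matching bounds, the method cycles on a $C^\infty$ function. The examples have dimension four for the long quotient and $O(\log\kappa)$ for the other two.

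**Keywords** Unconstrained optimization · Barzilai–Borwein method · Lipschitz estimate · Global convergence

**Mathematics Subject Classifications (2020)** 90C25 · 90C30 · 65K05

## 1 Introduction

We consider the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
and gradient methods of the form
$$x_{k+1}=x_k-g_k/L_k,\quad k=0,1,2,\dots, \tag{2}$$
where $g_k=\nabla f(x_k)$. We write $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and denote the minimizer and the minimum by $x^*$ and $f^*$. Each step gives three estimates of the Lipschitz constant of $\nabla f$.

(a) **Long Barzilai–Borwein quotient (BB1) [1].** $\ell_k=\delta_k^Ty_k/\|\delta_k\|^2$.

(b) **Geometric mean quotient (GM) [3].** $\ell_k=\|y_k\|/\|\delta_k\|$.

(c) **Short Barzilai–Borwein quotient (BB2) [1].** $\ell_k=\|y_k\|^2/\delta_k^Ty_k$.

Shi and Wang [12, (69), (71), (73)] proposed the choice
$$L_k=\max\{\ell_{k-1},\dots,\ell_{k-M}\}, \tag{3}$$
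with $1/L_k$ serving as the first trial step of a nonmonotone Armijo search. They observed that the first trial is often accepted and that BB1 did best in their tests. They also looked, without success, for a rule relating $M$ to $n$. This suggests a question: *how much memory in (3) makes the line search unnecessary?*

Both ends of the range of $M$ have been studied. For $M=1$ one obtains the Barzilai–Borwein method. It converges on strictly convex quadratics [11], where its sharp rate is now known [15], but Burdakov, Dai and Huang [2] found a strongly convex function on which it cycles. At the other end, Lan, Li and Xu [7] and Yagishita and Ito [14] take the maximum over *all* past estimates, which they compute from function values. They prove convergence without line search, but their step size can never increase.

For finite $M$, the theory of gradient methods with retards [5] covers the BB1 and BB2 versions of (3) on strictly convex quadratics. The BB2 version is also one branch of an adaptive rule in [4]. For general convex functions, convergence without line search has been obtained by capping the growth of the step size [8, 9, 16]. Rule (3) has no such cap: $L_k$ can fall by the full condition number in one iteration. We know of no earlier answer to the question for any of the three quotients.

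In this paper we answer it for strongly convex functions with Lipschitz gradient and condition number at most $\kappa\ge16$. Put $Q=\log\kappa/\log\log\kappa$. The results are as follows, with absolute constants $c,C,M_0>0$.

| Quotient | R-linear convergence if | A cycle exists if $M\ge M_0$ and | Dimension of the cycle |
|---|---|---|---|
| BB2 | $M\ge\frac\kappa2\log Q+3\kappa$ | $M\le\frac\kappa2\log Q-C\kappa$ | $O(Q)$ |
| GM | $M>5(\kappa+1)\log\kappa$ | $M\le c\kappa\log\kappa$ | $O(\log\kappa)$ |
| BB1 | $M>\kappa(2\pi\sqrt\kappa+2\log\kappa+2)$ | $M\le c\kappa^{3/2}$ | $4$ |

The three thresholds come from one mechanism. While $L_k$ climbs, the iterates can be thrown away from the solution by a factor $\sqrt Q$, $\kappa^{\Theta(1)}$ or $\exp(\Theta(\sqrt\kappa))$, respectively. The window then holds $L_k$ at its peak for $M$ steps, and these steps may recover only a factor $\exp(-\Theta(M/\kappa))$.

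Section 2 states the method and describes how $L_k$ can move. Section 3 proves convergence with rates, and Section 4 constructs the cycles. Section 5 concludes.

## 2 The window method

We make the following assumption.

- (H) $f$ is $\mu$-strongly convex and $\nabla f$ is $\mu\kappa$-Lipschitz on $R^n$, where $\mu>0$ and $\kappa\ge16$.

**Algorithm (W)** Choose one of the three quotients, an integer $M\ge1$, a point $x_0$ and a number $L_0>0$. Set $k:=0$.

Step 1. Stop if $g_k=0$.

Step 2. Compute $x_{k+1}$ from (2), and then $\ell_k$.

Step 3. Set $L_{k+1}=\max\{\ell_j:\ \max(0,k+1-M)\le j\le k\}$ and $k:=k+1$. Return to Step 1.

Dividing $f$ and $L_0$ by $\mu$ leaves the iterates unchanged, so we take $\mu=1$. All estimates below hold as long as the algorithm runs. Put
$$F_k=f(x_k)-f^*,\qquad r_k=\|x_k-x^*\|,\qquad D_k=\|\delta_k\|^2,\qquad a_k=\delta_k^Ty_k/D_k .$$
We use the standard consequences of (H) (see [10, Section 2.1]):
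$$F_{k+1}-F_k\le g_{k+1}^T\delta_k-\max\Big\{\frac{D_k}2,\frac{\|y_k\|^2}{2\kappa}\Big\}, \tag{4}$$
$$\kappa D_k+\|y_k\|^2\le(\kappa+1)\delta_k^Ty_k, \tag{5}$$
$$\frac{\|g_k\|^2}{2\kappa}\le F_k\le\frac{\|g_k\|^2}2,\qquad r_k\le\|g_k\|. \tag{6}$$
Each quotient satisfies $1\le a_k\le\ell_k\le\kappa$, so $1\le L_k\le\kappa$ for $k\ge1$. Also, (2) gives
$$g_{k+1}^T\delta_k=(a_k-L_k)D_k. \tag{7}$$

Call an index $k\ge1$ a *rise* if $\ell_k>L_k$. Group the rises into *bursts*, placing consecutive rises in the same burst when they are at most $M$ apart.

**Lemma 2.1** *Assume that (H) holds.*

(i) *If $k\ge1$ is a rise, then $L_{k+1}=\ell_k$. Otherwise $\ell_k\le L_{k+1}\le L_k$.*

(ii) *Let $s$ be the first rise of a burst and $p-1$ the last, with $p=\infty$ if there is no last one. Then $L_k$ is nondecreasing for $s\le k\le p$. If $p<\infty$, then $L_k=L_p$ for $p\le k<p+M$, and the next burst, if any, starts at an index $s'\ge p+M$.*

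(iii) *For every continuous $w\ge0$ on $[1,\kappa]$,*
$$\sum_{j=1}^{k-1}\int_{L_j}^{\max(L_j,L_{j+1})}w\ \le\ \Big(1+\frac{k-1}M\Big)\int_1^\kappa w .$$

*Proof* Part (i) follows from Step 3. If $h$ is a rise, then $\ell_h$ stays in the window for the next $M$ indices. It equals $L_k$ at those indices, up to and including the next rise. This gives (ii). In (iii) only rises contribute, and the intervals of integration within one burst do not overlap. At most $1+(k-1)/M$ bursts start before $k$. □

## 3 Global convergence and convergence rate

**Theorem 3.1** *Assume that (H) holds and that Algorithm (W) uses GM. Let $V_k=L_kF_k+\frac12\|g_k\|^2$. Then*
$$V_k\le\kappa^5\exp\Big(-(k-1)\Big[\frac1{\kappa+1}-\frac{5\log\kappa}M\Big]\Big)V_1 .$$
*In particular, $x_k\to x^*$ R-linearly if $M>5(\kappa+1)\log\kappa$.*

*Proof* Following Malitsky and Mishchenko [9], we write
$$\|g_{k+1}\|^2=\|y_k\|^2-\|g_k\|^2+2g_k^Tg_{k+1}.$$
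By (4), $g_k^Tg_{k+1}=-L_kg_{k+1}^T\delta_k\le L_k(F_k-F_{k+1})$. Let $\rho=\max\{1,L_{k+1}/L_k\}$. Then $\|y_k\|\le\rho\|g_k\|$, and hence
$$V_{k+1}\le\rho\Big(L_kF_{k+1}+\frac12\|g_{k+1}\|^2\Big)\le\rho\Big(L_kF_k+\frac{\rho^2-1}2\|g_k\|^2\Big).$$
By (6), $L_kF_k\le qV_k$ with $q=\kappa/(\kappa+1)$. Since $q\ge\frac12$, we obtain
$$V_{k+1}\le\rho(q+\rho^2-1)V_k\le q\rho^5V_k .$$
Now use $\log q\le-1/(\kappa+1)$ and Lemma 2.1(iii) with $w(v)=5/v$. □

**Theorem 3.2** *Assume that (H) holds and that Algorithm (W) uses BB1. Let $B=2\pi\sqrt\kappa+2\log\kappa+2$. Then*
$$F_k\le\exp\Big(B-(k-1)\Big[\frac1\kappa-\frac BM\Big]\Big)F_1 .$$
*In particular, $x_k\to x^*$ R-linearly if $M>\kappa B$.*

*Proof* Put
$$\Delta=(a_k-L_k)_+=(L_{k+1}-L_k)_+,\qquad c_k=\max\{1/2,\ L_k^2/(2\kappa)\}.$$
We have $\|y_k\|^2\ge a_k^2D_k$, and $a-a^2/(2\kappa)$ increases on $[0,\kappa]$. Thus (4) and (7) give
$$F_{k+1}\le F_k+(\Delta-c_k)D_k .$$
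By (6), $2F_k/L_k^2\le D_k\le2\kappa F_k/L_k^2$. If $\Delta\le c_k$, then
$$\frac{F_{k+1}}{F_k}\le1-\frac{1-\Delta/c_k}\kappa\le\exp\Big(\frac{2\Delta-1}\kappa\Big).$$
If $\Delta>c_k$, then $2\Delta>1$, and Bernoulli's inequality gives
$$\frac{F_{k+1}}{F_k}\le1+\frac{2\kappa\Delta}{L_k^2}\le\frac{L_{k+1}^2}{L_k^2}\Big(1+\frac{2\kappa\Delta}{L_{k+1}^2}\Big)\le\frac{L_{k+1}^2}{L_k^2}\Big(1+\frac\kappa{L_{k+1}^2}\Big)^{2\Delta}.$$
In both cases,
$$\frac{F_{k+1}}{F_k}\le\exp\Big(-\frac1\kappa+\int_{L_k}^{L_k+\Delta}w\Big),\qquad w(v)=\frac2\kappa+\frac2v+2\log\Big(1+\frac\kappa{v^2}\Big).$$
Since $\int_0^\infty\log(1+\kappa/v^2)\,dv=\pi\sqrt\kappa$, we have $\int_1^\kappa w\le B$. Lemma 2.1(iii) finishes the proof. □

For BB2 we need two lemmas.

**Lemma 3.1** *Assume that (H) holds and that Algorithm (W) uses BB2. If $k\ge1$ is not a rise, then $\|g_{k+1}\|\le(1-1/\kappa)\|g_k\|$.*

*Proof* With $\alpha=1/L_k$ we have
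$$\|g_{k+1}\|^2/\|g_k\|^2=1-2a_k\alpha+a_k\ell_k\alpha^2 .$$
The right side decreases for $\alpha\le1/\ell_k$, and $1/\kappa\le\alpha\le1/\ell_k$. By (5), $a_k\ell_k\le(\kappa+1)a_k-\kappa$. Hence the value at $\alpha=1/\kappa$ is at most $1-1/\kappa-a_k(\kappa-1)/\kappa^2\le(1-1/\kappa)^2$. □

**Lemma 3.2** *Assume that (H) holds and that Algorithm (W) uses BB2. Let $k\ge1$ and suppose that $t=L_k/L_{k+1}\le1$. Then:*

(i) *$D_{k+1}\le D_k$, and $D_{k+1}\le(1-1/\kappa)D_k$ if $t\ge\frac12$;*

(ii) *either $r_{k+1}\le r_k$ or $D_{k+1}\le(1-t/2)D_k$;*

(iii) *if $t=1$, then $L_kD_{k+1}\le F_k-F_{k+1}$.*

*Proof* Let $\beta=\delta_k^T\delta_{k+1}/D_k$. By (7), $\beta=(L_k-a_k)/L_{k+1}$, so
$$t-1\le\beta\le t(1-1/\kappa).$$
Substituting $y_k=L_{k+1}(t\delta_k-\delta_{k+1})$ into $\|y_k\|^2\le L_{k+1}\delta_k^Ty_k$ gives
$$D_{k+1}/D_k\le(2t-1)\beta+t(1-t). \tag{8}$$
For $t\le\frac12$ the right side is at most $(1-t)^2$. For $t\ge\frac12$ it is at most $t^2(1-2/\kappa)+t/\kappa\le1-1/\kappa$. This proves (i).

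By convexity,
$$F_k-F_{k+1}\ge L_{k+1}\beta D_k,\qquad r_{k+1}^2\le r_k^2-2F_k/L_k+D_k. \tag{9}$$
If $\beta\ge t/2$, then (9) gives $r_{k+1}\le r_k$. If $\beta<t/2$, then the right side of (8) is at most $t/2$ for $t\ge\frac12$, and at most $(1-t)^2$ otherwise. Both are at most $1-t/2$, which proves (ii). Part (iii) follows from (8) and (9). □

**Theorem 3.3** *Assume that (H) holds and that Algorithm (W) uses BB2 with $M\ge\frac\kappa2\log Q+3\kappa$. Then*
$$\|g_k\|^2\le\kappa^3\exp\big(-\gamma(k-1)/\kappa\big)\|g_1\|^2,\qquad\gamma=\frac{\log2}{\log(2\kappa^3)} .$$
*In particular, $x_k\to x^*$ R-linearly.*

*Proof* Let $s,p,s'$ be as in Lemma 2.1, with $s'=\infty$ if there is no later burst. Put $t_k=L_k/L_{k+1}$. For $s\le k<p$ the numbers $t_k$ are at most 1, and their product is at least $1/\kappa$. So at most $\log_2\kappa$ of them are below $\frac12$. Lemma 3.2(i), Lemma 3.1 and the bounds $D_k\le\|g_k\|^2\le\kappa^2D_k$ give
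$$\|g_k\|^2\le\kappa^3(1-1/\kappa)^{k-s}\|g_s\|^2,\qquad s\le k\le s'. \tag{10}$$
We now show that, if $s'<\infty$,
$$\|g_{s'}\|^2\le\tfrac12\|g_s\|^2. \tag{11}$$

*During the burst.* By (9), each step adds at most $D_k\le D_s$ to $r_k^2$. Let $\eta=(\log\kappa)^{-1/2}$. At most $\log\kappa/\log(1/\eta)=2Q$ steps have $t_k<\eta$. Any other step that increases $r_k$ multiplies $D_k$ by at most $1-\eta/2$, by Lemma 3.2(ii). Together such steps add at most $2D_s/\eta\le2QD_s$. Therefore
$$r_p^2+D_p\le r_s^2+(4Q+1)D_s\le5Q\|g_s\|^2 .$$

*After the burst.* Let $m=\lceil\kappa\rceil$. Since $M>2m$, we have $L_k=L_p$ for $p\le k\le p+2m$. On this range $F_k$ and $D_k$ are nonincreasing, by Lemma 3.2. Sum the second inequality of (9) over $p\le k\le p+m$. By Lemma 3.2(iii), $\sum_{k=p+1}^{p+m}D_k\le F_p/L_p$, so we obtain
$$2mF_{p+m}\le L_p(r_p^2+D_p).$$
Lemma 3.2(iii) also gives $mL_pD_{p+2m}\le F_{p+m}$. Consequently,
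$$\|g_{p+2m}\|^2=L_p^2D_{p+2m}\le\tfrac12(r_p^2+D_p)\le\tfrac52Q\|g_s\|^2 .$$
At least $M-2m$ further steps precede $s'$, and none of them is a rise. For $\kappa\ge16$ we have $2(M-2m)/\kappa\ge\log Q+\frac74$. Thus Lemma 3.1 and $\frac52\exp(-\frac74)<\frac12$ prove (11).

Multiplying (10) at $k=s'$, raised to the power $\gamma$, by (11), raised to the power $1-\gamma$, gives
$$\|g_{s'}\|^2\le\exp(-\gamma(s'-s)/\kappa)\|g_s\|^2 .$$
Use this for every completed interval $[s,s']$, use (10) for the current interval, and use Lemma 3.1 before the first burst. □

## 4 Cycles below the thresholds

### 4.1 Realization of a prescribed orbit

Each cycle has two parts. In the first, $L_k$ climbs and the iterates move far from a point $z_0$. In the second, they creep back along a straight line until the window forgets its large entries, and then they jump to $z_0$.

A *path* consists of distinct points $z_0,\dots,z_{N+1}$, multipliers $1<\Lambda_0\le\dots\le\Lambda_N$, heights $\psi_0,\dots,\psi_N\ge0$, and numbers $\theta\in(0,1)$ and $K>0$. Put
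$$v=z_{N+1}-z_0,\qquad u=z_0+\theta v,\qquad d_{-1}=-\theta v,\qquad\Lambda_{-1}=1 .$$
For $0\le k\le N$, put
$$d_k=z_{k+1}-z_k,\qquad p_k=-\Lambda_kd_k-(z_k-z_0),\qquad q_k=z_k-p_k/K,$$
$$\varphi_k(x)=\psi_k+p_k^T(x-q_k).$$
The path is *admissible* for a given quotient if three conditions hold.

**(P1)** For $0\le k\le N$, with $t=\Lambda_{k-1}/\Lambda_k$, $d=d_{k-1}$ and $d'=d_k$,
$$\begin{aligned}&\text{BB1:}&&d^Td'=-(1-t)\|d\|^2;\\&\text{GM:}&&\|d'-td\|=\|d\|;\\&\text{BB2:}&&\|d'\|^2+(1-2t)d^Td'=t(1-t)\|d\|^2.\end{aligned}$$

**(P2)** We have $\varphi_k(q_j)<\psi_j$ for $j\ne k$, $\varphi_k(z_{N+1})<0$ for all $k$, $\varphi_k(z_0)<0$ for $k\ge1$, and $\varphi_0(u)<0$.

**(P3)** $\|v\|\le\sqrt{\Lambda_N}\,\|d_N\|$.

Condition (P1) says that the step $d_{k-1}$ and the gradient difference $\Lambda_{k-1}d_{k-1}-\Lambda_kd_k$ have quotient $\Lambda_k$. All three versions hold when $d'=-(1-t)d$.

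The next lemma is a form of smooth convex interpolation [13]. Interpolation and mollification were used in [6] to build cycles of the heavy-ball method.

**Lemma 4.1** *If (P2) holds, then there is $f\in C^\infty$ with $I\preceq\nabla^2f\preceq(K+1)I$ such that $\nabla f(z_k)=-\Lambda_kd_k$ for $0\le k\le N$, and $\nabla f(x)=x-z_0$ on the segment $[u,z_{N+1}]$.*

*Proof* Raise all heights by the same small amount, so that they are positive and (P2) still holds. Let $\Psi=\max\{0,\varphi_0,\dots,\varphi_N\}$. By (P2), $\Psi=\varphi_k$ near $q_k$, and $\Psi=0$ near the segment. The Moreau envelope
$$h(x)=\min_q\Big\{\Psi(q)+\frac K2\|x-q\|^2\Big\}$$
is convex and has a $K$-Lipschitz gradient. Moreover, $\nabla h(q+p/K)=p$ whenever $p\in\partial\Psi(q)$. Hence $\nabla h=p_k$ near $z_k$, and $\nabla h=0$ near the segment. These properties survive convolution with a smooth probability density of small support. Add $\frac12\|x-z_0\|^2$ to the smoothed function. □

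**Lemma 4.2** *Consider admissible paths that depend continuously on a parameter in an interval, with $\Lambda_N$ above a suitable absolute constant. Suppose that $T=\Lambda_N\log(1/\theta)$ takes a value at most $M/2$ and a value at least $2M$. Then, for one of the paths, Algorithm (W) with $x_0=u$ and $L_0=1$ has period $M+N+2$ on the function of Lemma 4.1. For this path, $M=T(1+O(\Lambda_N^{-1/2}))$.*

*Proof* Let $\ell_*$ be the quotient of the step $d_N$ and the gradient difference $\Lambda_Nd_N+v$. By (P3), $\ell_*=\Lambda_N(1+O(\Lambda_N^{-1/2}))$. Define
$$\theta_M=\Big(1-\frac1{\max\{\Lambda_N,\ell_*\}}\Big)^{M-1}\Big(1-\frac1{\ell_*}\Big).$$
Then $\log\theta_M/\log\theta=(M/T)(1+O(\Lambda_N^{-1/2}))$. By continuity, one of the paths has $\theta_M=\theta$.

Run the algorithm for this path. The first step goes from $u$ to $z_0$. By (P1) and the monotonicity of the multipliers, $x_{k+1}=z_k$ and $L_{k+1}=\Lambda_k$ for $0\le k\le N$. Thus $x_{N+2}=z_{N+1}$.

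On the segment, a step multiplies $x-z_0$ by $1-1/L_k$ and produces the quotient 1. The next $M-1$ steps use $L_k=\max\{\Lambda_N,\ell_*\}$, and the following one uses $L_k=\ell_*$. Since $\theta_M=\theta$, these steps stay on the segment and end at $u$. The window now contains only ones, so the process repeats. □

### 4.2 The long quotient

**Theorem 4.1** *For every sufficiently large $M$, there is $f\in C^\infty(R^4)$ satisfying (H) with $\kappa=O(M^{2/3})$ on which Algorithm (W) with BB1 has a nonconstant periodic orbit.*

*Proof* Let $A$ be a large constant. Let $N\equiv2\pmod4$ be large in terms of $A$, and put $\varepsilon=1/(4N)$. Until the last paragraph, implied constants do not depend on $A$ or $N$.

Choose a 4-periodic sequence of unit vectors $\omega_k\in R^4$ with
$$\omega_k^T\omega_{k+1}=\frac{1-\varepsilon}2,\qquad\omega_k^T\omega_{k+2}=\frac{1+\varepsilon}4 .$$
Such vectors exist because the circulant Gram matrix is positive definite. Set $z_k=2^k\omega_k$ for $0\le k\le N$. For $k<N$ and $j\le N$, we have $d_k^Tz_j=2^{k+j}\chi(j-k)$, where $\chi$ is 4-periodic and
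$$\chi(0)=-\varepsilon,\qquad\chi(1)=\frac{3+\varepsilon}2,\qquad\chi(2)=\frac{3-5\varepsilon}4,\qquad\chi(3)=\varepsilon .$$
Hence $\|d_k\|^2=(3+2\varepsilon)4^k$ and $d_k^Td_{k-1}=-6\varepsilon4^{k-1}$. So (P1) holds for $1\le k<N$ with $t=1-6\varepsilon/(3+2\varepsilon)$. For $k<N$, set
$$\Lambda_k=\frac A\varepsilon t^{-k},\qquad\psi_k=\frac A24^k,\qquad K=\Big(\frac{2A}\varepsilon\Big)^2 .$$
Since $t^N\ge1-2\varepsilon N=\frac12$, we have $A\le\varepsilon\Lambda_k\le2A$ and $\Lambda_k^2\le K$.

The parameter of the family is $s\in[\varepsilon,\sqrt\varepsilon]$. Set
$$\Lambda_N=\Lambda_{N-1}/s,\qquad z_{N+1}=(1-s)z_{N-1}+sz_N .$$
Then (P1) holds at $k=N$, and $\Lambda_N\le K/(2A)$. Condition (P1) at $k=0$ determines
$$\theta=\frac{d_0^Tv}{(1-1/\Lambda_0)\|v\|^2}.$$
Since $N-1\equiv1\pmod4$, both $d_0^Tv$ and $\|v\|$ are $\Theta(2^N)$. Thus $\theta=\Theta(2^{-N})$ and $d_0^T(u-z_0)=\Theta(1)$. Also, (P3) holds.

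We check (P2), first for $k<N$. We have $\|p_k\|=O(\sqrt K2^k)$, and therefore
$$\varphi_k(x)=\psi_k-\varepsilon\Lambda_k4^k-\Lambda_kd_k^Tx+O\big(2^k(2^k+\|x\|)\big). \tag{12}$$
For $j<N$, the values $\varphi_k(q_j)$ and $\varphi_k(z_j)$ differ by $O(2^{k+j})$. For $j\ne k$, the number $\chi(j-k)$ is negative only when $4$ divides $j-k$. So (12) gives
$$\varphi_k(z_j),\ \varphi_k(q_j)\le\Big(\frac A2-\frac{15A}{16}+O(1)\Big)4^k<0\qquad(j<k),$$
$$\varphi_k(q_j)\le\Big(\frac A8+O(1)\Big)4^j<\psi_j\qquad(k<j<N).$$
For $\varepsilon\le s\le\frac16$ and every integer $i$, we have $(1-s)\chi(i)+2s\chi(i+1)\ge\varepsilon/2$. Hence $d_k^Tz_{N+1}\ge\varepsilon2^{k+N-2}$, and (12) gives $\varphi_k(z_{N+1})<0$. Moreover,
$$\varphi_0(u)=\frac A2-\Lambda_0d_0^T(u-z_0)+O(1)<0 .$$

Define $\psi_N=1+\max\{0,\varphi_0(q_N),\dots,\varphi_{N-1}(q_N)\}$, so that $\varphi_k(q_N)<\psi_N$ for $k<N$. Since $\|q_N\|=O(2^N)$, (12) gives $\psi_N=O(s\Lambda_N4^N)$.

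Finally, let $x$ be one of $z_0,q_0,\dots,q_{N-1},z_{N+1}$. The values of $\chi$ give $d_{N-1}^T(x-z_N)\le-4^{N-1}$. Hence
$$\frac{\varphi_N(x)}{\Lambda_N}=(1-s)d_{N-1}^T(x-z_N)+O\big((s+A^{-1})4^N\big)<0 .$$
The paths are therefore admissible.

With $A$ fixed, $T=\Theta(N^2/s)$. As $s$ varies, $T$ runs from $\Theta(N^{5/2})$ to $\Theta(N^3)$. Given a large $M$, we can choose $N=\Theta(M^{1/3})$ so that Lemma 4.2 applies. Then $\kappa=K+1=O(N^2)=O(M^{2/3})$. □

### 4.3 The geometric mean quotient

**Theorem 4.2** *For every sufficiently large $M$, there is a $C^\infty$ function of $O(\log M)$ variables, satisfying (H) with $\kappa=O(M/\log M)$, on which Algorithm (W) with GM has a nonconstant periodic orbit.*

*Proof* Fix a small $t>0$, and then a small $\eta>0$ depending on $t$. Let $m$ be large and put $\lambda=\frac43(1-t)$. For orthonormal $e_0,\dots,e_{m+1}$ and $0\le k<m$, put
$$\tau_k=\lambda^k(e_k-2e_{k+1}+e_{k+2}).$$
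Then
$$\|\tau_k\|^2=6\lambda^{2k},\qquad\tau_k^T\tau_{k+1}=-4\lambda^{2k+1},\qquad\tau_k^T\tau_{k+2}=\lambda^{2k+2},$$
and all other pairs are orthogonal. Set
$$Y_0=0,\qquad X_k=Y_{k-1}+\tau_{k-1},\qquad Y_k=Y_{k-1}+t\tau_{k-1}\qquad(1\le k\le m).$$
The path is $Y_0,X_1,Y_1,\dots,X_m,Y_m$, so $N=2m-1$. Give $X_k$ and $Y_k$ the multiplier $\Gamma_k=\Gamma_0t^{-k}$, where $\Gamma_0\ge1/\eta$ is the parameter of the family. Give $Y_k$ height $0$ and $X_k$ height $\frac{27}5\Gamma_k\lambda^{2k-2}$. Set $K=\Gamma_m/\eta$.

The step leaving $Y_k$ is $\tau_k$, and the step leaving $X_k$ is $-(1-t)\tau_{k-1}$. So (P1) holds at $X_k$. At $Y_k$ with $1\le k<m$, the ratio of multipliers is 1, and (P1) reads
$$\|\tau_k\|^2+2(1-t)\tau_k^T\tau_{k-1}=0 .$$
This holds by the choice of $\lambda$. At $Y_0$, (P1) reads $\|\tau_0+\theta v/\Gamma_0\|=\theta\|v\|$, which has a unique positive solution $\theta$.

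Call $k$ the *level* of $X_k$, of $Y_k$, and of the steps leaving them. Vectors of level $k$ vanish beyond coordinate $k+2$. The $i$th coordinate of every point and step is $O(\lambda^i)$, and that of every $q_j-z_j$ is $O(\eta\lambda^i)$. These constants are absolute.

Let $\varphi$ be the affine function attached to a point $z$ of level $k$, with step $d$ and height $\psi$. By the preceding bounds, the values of $\varphi/\Gamma_k$ at a point $x$ of the path and at the corresponding point $q_j$ both equal
$$E(x)+O(\eta\lambda^{2k}),\qquad\text{where }E(x)=\psi/\Gamma_k-d^T(x-z).$$
We claim that, for $x\ne z$,
$$E(x)\le(\text{height of }x)/\Gamma_k-c(t)\lambda^{2k} \tag{13}$$
with some $c(t)>0$. For $x=X_j$ with $j>k$, this holds because $E(x)=O(\lambda^{2k})$, while the height is at least $5\Gamma_k\lambda^{2k}/t$. The remaining cases are as follows.

*Case $z=Y_k$.* Here $E(x)=-\tau_k^T(x-Y_k)$, and
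$$\begin{aligned}
E(Y_j)&\le-t(6-4\lambda)\lambda^{2k}\le-\tfrac23t\lambda^{2k}&&(j>k),\\
E(Y_j)&\le-t(4\lambda^{-1}-\lambda^{-2})\lambda^{2k}\le-2t\lambda^{2k}&&(j<k),\\
E(X_j)&=E(Y_{j-1})-\tau_k^T\tau_{j-1}\le E(Y_{j-1})&&(j<k),\\
E(X_k)&=3\lambda^{2k}\le\tfrac{16}3\lambda^{2k-2}.
\end{aligned}$$
Since $\frac{16}3<\frac{27}5$, (13) follows.

*Case $z=X_k$.* We have $\tau_{k-1}^TY_j=O(t\lambda^{2k})$ for every $j$, and $\tau_{k-1}^T\tau_{j-1}\le\lambda^{2k-4}$ for $j<k$. So for $x=Y_j$ with any $j$, and for $x=X_j$ with $j<k$,
$$E(x)\le\Big(\frac{27}5-6+\frac9{16}+O(t)\Big)\lambda^{2k-2}=\Big(-\frac3{80}+O(t)\Big)\lambda^{2k-2}.$$
This proves (13).

For small $\eta$, (13) gives all of (P2) except the inequality at $u$. From now on, constants may depend on $t$ and $\eta$. We have $\|v\|=\|Y_m\|=\Theta(\lambda^m)$. Hence $\theta=\Theta(\lambda^{-m})$, and (P3) holds. Since $t<1/\lambda$, for large $m$ we also have
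$$\varphi_0(u)/\Gamma_0=-\theta\tau_0^TY_m+6\Gamma_0/K\le-\tfrac23t\theta+6\eta t^m<0 .$$

The paths are admissible, and $T=\Theta(m\Gamma_0t^{-m})$. Take $m=\lfloor\log M/(2\log(1/t))\rfloor$. As $\Gamma_0$ varies, $T$ runs from $O(\sqrt M\log M)$ to infinity. Lemma 4.2 gives a cycle with $M=\Theta(\Gamma_m\log M)$ and $\kappa=\Gamma_m/\eta+1$. □

### 4.4 The short quotient

For BB2 the steps cannot lengthen during a burst, by Lemma 3.2. We build a zigzag of $N$ bounded steps that drifts a distance of order $\sqrt N$.

**Lemma 4.3** *For large $N$ there are points $Z_0,\dots,Z_N\in R^{N+2}$ of diameter $O(\sqrt N)$ whose steps $\Delta_k=Z_{k+1}-Z_k$ have length $\Theta(1)$ and satisfy*
$$\begin{aligned}
\Delta_k^T(\Delta_k+\Delta_{k-1})&\le-16/N&&(1\le k<N),\\
\Delta_k^T(Z_j-Z_k)&\ge1/N&&(0\le k<N,\ j\ne k),\\
\Delta_0^T(Z_N-Z_0)&\ge\sqrt N .
\end{aligned}$$

*Proof* For $0\le i<N$, let $h_i=(3/4)^i+N^{-1/2}$, and let $W=\sum h_i^2=\Theta(1)$. Then $h_i^2\ge1/N$ and $\frac34h_{i-1}\le h_i\le h_{i-1}$. Let $b_{ik}=7$ if $k\le i$, and $b_{ik}=-1$ if $k>i$. For orthonormal $\xi,\zeta,\xi_0,\dots,\xi_{N-1}$, set
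$$Z_k=\Big(\sum_{i<k}h_i\Big)\xi+(-1)^k\Big(2\sqrt W\,\zeta+\sum_{i=0}^{N-1}h_ib_{ik}\xi_i\Big).$$
The bounds on the diameter and on the step lengths are immediate. The number $B_{ik}=b_{ik}+b_{i,k+1}$ equals $-2$, $6$ or $14$ according as $i<k$, $i=k$ or $i>k$. Hence
$$\Delta_k^T(\Delta_k+\Delta_{k-1})=h_k(h_k+h_{k-1})+16h_{k-1}^2-48h_k^2\le18h_{k-1}^2-48h_k^2\le-16h_k^2 .$$

With $\sigma=(-1)^{j-k}$, we have
$$\Delta_k^T(Z_j-Z_k)=h_k\Big(\sum_{i<j}h_i-\sum_{i<k}h_i\Big)+8W(1-\sigma)+\sum_ih_i^2B_{ik}(b_{ik}-\sigma b_{ij}).$$
For $j>k$, all terms are nonnegative. The first is at least $h_k^2$, and it is at least $\sqrt N$ when $k=0$ and $j=N$.

For $j<k$, put $S=\sum_{j\le i<k}h_i^2$, so that the first term is at least $-S$. If $\sigma=1$, the last sum equals $16S$, and the total is at least $15S$. If $\sigma=-1$, the last sum is at least $-12S$, and the total is at least $16W-13S\ge3W$. □

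**Theorem 4.3** *For every sufficiently large $M$, there is a $C^\infty$ function of $O(\log M/\log\log M)$ variables on which Algorithm (W) with BB2 has a nonconstant periodic orbit. It satisfies (H) with a constant $\kappa$ for which $M=\frac\kappa2\log Q+O(\kappa)$.*

*Proof* Take the points of Lemma 4.3, and add orthonormal directions $e_1,\dots,e_{N-1}$ orthogonal to them. Let all heights be zero. Put $t=N^{-2}$, and $\Lambda_k=N^{2k+6}$ for $k<N$. Set $z_0=Z_0$, $d_0=\Delta_0$, and $d_k=\Delta_k+c_ke_k$ for $1\le k<N$. Here $c_k>0$ is chosen to satisfy (P1):
$$c_k^2=-\Delta_k^T(\Delta_k+\Delta_{k-1})+2t\Delta_k^T\Delta_{k-1}+t(1-t)\|d_{k-1}\|^2 .$$
By Lemma 4.3 and induction, $1/N\le c_k^2=O(1)$. The points $z_0,\dots,z_N$ have diameter $O(\sqrt N)$. The new coordinates contribute nonnegative terms to the inner products, so
$$d_k^T(z_j-z_k)\ge1/N\qquad(k<N,\ j\le N,\ j\ne k). \tag{14}$$

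The parameter of the family is $\Lambda_N\ge N^{10}\Lambda_{N-1}=N^{2N+14}$. Put $s=\Lambda_{N-1}/\Lambda_N$ and $K=\Lambda_N/(1-1/N)$. Set $d_N=-ce_{N-1}$, where $c$ is the positive root of the equation (P1),
$$c^2-(1-2s)c_{N-1}c=s(1-s)\|d_{N-1}\|^2 .$$
Then $c=c_{N-1}(1+O(N^{-9}))$. Thus $z_{N+1}$ is $z_N$ with its $e_{N-1}$ coordinate reduced to $O(N^{-9})$. It follows that
$$d_k^T(z_{N+1}-z_k)\ge1/N-O(N^{-9})\qquad(k<N), \tag{15}$$
$$d_N^T(z_j-z_N)=c^2+O(N^{-9})\qquad(j\ne N). \tag{16}$$

At $k=0$, with $t_0=1/\Lambda_0$, condition (P1) reads
$$\|d_0\|^2=(1-2t_0)\theta\,d_0^Tv+t_0(1-t_0)\theta^2\|v\|^2 .$$
Both $d_0^Tv$ and $\|v\|$ are $\Theta(\sqrt N)$. So the positive root is $\theta=\Theta(N^{-1/2})$, and $d_0^T(u-z_0)=\Theta(1)$. Since $\|v\|/\|d_N\|=O(N)$, (P3) holds.

We check (P2). We have
$$q_k=z_k+O(N^{-9})\quad(k<N),\qquad q_N=z_N+(1-1/N)d_N+O(N^{-9}).$$
Since $\Lambda_k\ge N^6$, every point $x$ occurring in (P2) satisfies
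$$-\varphi_k(x)/\Lambda_k=d_k^T(x-q_k)+O(N^{-5}).$$
For $k<N$, the right side is at least $1/N-O(N^{-5})$ by (14) and (15). Here we use that $q_N$ lies within $O(N^{-9})$ of the segment $[z_N,z_{N+1}]$, and, for $x=u$, that $d_0^T(u-z_0)=\Theta(1)$. For $k=N$, the right side is at least $c^2/N-O(N^{-5})>0$ by (16). The paths are admissible.

We have $T=\Lambda_N(\frac12\log N+O(1))$. Take $N=\lfloor\log M/(3\log\log M)\rfloor$. Then $T$ runs from a value at most $M^{2/3+o(1)}$ to infinity, so Lemma 4.2 applies. For the resulting cycle, $\kappa=K+1=\Lambda_N(1+O(1/N))$, and therefore
$$M=\kappa\big(\tfrac12\log N+O(1)\big).$$
This implies $\log\kappa\sim\log M$, so $N=\Theta(Q)$. The dimension is $2N+1$. □

### 4.5 The thresholds

Let $M^*(\kappa)$ be the least integer such that, for all $M\ge M^*(\kappa)$, Algorithm (W) converges for every $n$, every $f$ satisfying (H), and every $x_0$ and $L_0$.

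**Corollary 4.1** *As $\kappa\to\infty$,*
$$M^*(\kappa)=\begin{cases}\dfrac\kappa2\log\dfrac{\log\kappa}{\log\log\kappa}+O(\kappa)&\text{for BB2},\\[2mm]\Theta(\kappa\log\kappa)&\text{for GM},\\[1mm]\Theta(\kappa^{3/2})&\text{for BB1}.\end{cases}$$
*For BB1, the same order holds in each fixed dimension $n\ge4$.*

*Proof* The upper bounds are Theorems 3.1–3.3. The class (H) grows with $\kappa$, and $\frac\kappa2\log Q-C\kappa$ is increasing wherever it is positive. Hence Theorems 4.1–4.3 give a cycle for every $M$ in the ranges listed in Section 1. A cycle extends to higher dimensions if we add half the squared norm of the new variables to $f$. □

## 5 Conclusion

For strongly convex functions with Lipschitz gradient, a sufficiently long window of secant estimates can replace the line search. The length required is superlinear in the condition number and has a different order for each of the three estimates. The long quotient, which did best with a line search in [12], needs the most memory without one. Its threshold has the same order in all dimensions from four on, so no choice of $M$ based on $n$ alone can guarantee convergence there.

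These are worst-case statements, and they do not predict behavior on typical test problems. We have not determined the leading constants for BB1 and GM, the thresholds for GM and BB2 in fixed dimension, or the threshold for BB1 in dimension at most three.

## References

1. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Burdakov, O., Dai, Y.H., Huang, N.: Stabilized Barzilai–Borwein method. J. Comput. Math. **37**, 916–936 (2019)
3. Dai, Y.H., Al-Baali, M., Yang, X.: A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems. In: Numerical Analysis and Optimization, pp. 59–75. Springer, Cham (2015)
4. Frassoldati, G., Zanni, L., Zanghirati, G.: New adaptive stepsize selections in gradient methods. J. Ind. Manag. Optim. **4**, 299–312 (2008)
5. Friedlander, A., Martínez, J.M., Molina, B., Raydan, M.: Gradient method with retards and generalizations. SIAM J. Numer. Anal. **36**, 275–289 (1999)
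6. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
7. Lan, G., Li, T., Xu, Y.: Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291 (2024)
8. Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without descent. arXiv:1910.09529 (2019)
9. Malitsky, Y., Mishchenko, K.: Adaptive proximal gradient method for convex optimization. arXiv:2308.02261 (2023)
10. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
11. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
12. Shi, Z., Wang, S.: Modified nonmonotone Armijo line search for descent method. Numer. Algor. **57**, 1–25 (2011)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
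14. Yagishita, S., Ito, M.: Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670 (2025)
15. Yang, S., Yuan, Y.X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
16. Zhou, D., Ma, S., Yang, J.: AdaBB: adaptive Barzilai–Borwein method for convex optimization. arXiv:2401.08024 (2024)
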